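# The Length of the Path of Modified Centers (Theory and Example)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central trajectory of Huard's Interior Distance Function has infinite length in the metric of that function whenever an optimal Lagrange multiplier is positive. Polyak's Modified Center Method (MCM) moves the minimizer of the Modified Interior Distance Function (MIDF) by multiplier updates alone. We ask how long this path is in the metric of the MIDF.

We consider convex programs with $m$ constraints and a nonempty bounded solution set. The center is fixed, strictly feasible and not optimal, and the fixed barrier parameter exceeds an explicit bound. Nondegeneracy is not assumed.

For equal initial multipliers of a prescribed size, the whole infinite path after the first update has length $O(\sqrt m\,\ln m)$, whatever the data and the number of variables. For starts whose normalized multipliers are within unit Kullback–Leibler distance of a dual solution, the length is $O(\sqrt{m\ln m})$, and an example shows that it can be of order $\sqrt m$.

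## 1. Introduction

P. Huard's method of centers [Huar67] minimizes the Interior Distance Function (IDF) $-m\ln(\alpha-f_0(x))-\sum\ln f_i(x)$ and then lowers the level $\alpha$. The minimizers form the central trajectory, on which J. Renegar [Ren88] built his path-following method. Yu. Nesterov and M. Todd [NesT02] related the number of steps of such methods to length in the Hessian metric.

The whole central trajectory is infinitely long. If an optimal multiplier $u_i^*$ is positive, then $f_i\to0$ along the trajectory, while the length element is at least $|d\ln f_i|$.

R. Polyak [Pol97] replaced the IDF by the MIDF, whose domain contains the solution in its interior. He proved linear convergence of the MCM under second order optimality conditions, with both the center and the barrier parameter fixed. Convergence without those conditions was later obtained for a related function [Pol17].

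A path to an interior point need not be short. The metric changes with every update, and on a degenerate problem the process can be very slow. This suggests a question that seems not to have been asked: **how long is the path of the modified centers in the metric of the MIDF?**

We show that, under assumptions A1–A3 below, the length is at most $C\sqrt{Rm\ln(3mR)}$. Here $R-1$ is the Kullback–Leibler distance between the normalized optimal and initial multipliers. The factor $\sqrt m$ cannot be improved. The logarithm of the required accuracy, which is unavoidable for the IDF, is absent.

The closest earlier results concern the length of the iterates of descent methods, which here would be the multipliers. Self-contracted curves and sequences have finite length in Euclidean space [ManP91], [DDDL15], [BöhD20] and in many metric spaces [Zol18], but the constants obtained are at least exponential in the dimension. For mirror flows, finite length has been proved under a Kurdyka–Łojasiewicz assumption [CFS26]. We estimate the primal path directly.

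The first estimates of Section 3 adapt standard arguments for entropy-like proximal methods [PolT97] and relatively smooth functions [BBT17]. The main difficulty lies elsewhere. In the Euclidean proximal method the steps never grow [Gül91], whereas in the MCM a tiny multiplier can revive and speed up the process. We find a substitute for monotonicity that holds between near returns of the multipliers.

After stating the problem we derive the dual properties of the MCM and study the returns. Then we prove the Basic Theorem and construct the example.

## 2. Problem Formulation and Basic Assumptions

Let $f_0$ and $-f_1,\dots,-f_m$ be finite convex functions on $\mathbb R^n$, and let

$$X^*=\operatorname{Argmin}\{f_0(x)\mid f_i(x)\ge0,\ i=1,\dots,m\}.$$

For a center $y$ put $\Delta(y,x)=f_0(y)-f_0(x)$. We assume the following about the problem, the center, the barrier parameter $k$ and the start $u^0$.

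**A1.** $X^*$ is nonempty and bounded.

**A2.** $\tau=\min_{i\ge1}f_i(y)>0$ and $\Delta^*=\Delta(y,x^*)>0$, where $x^*\in X^*$.

**A3.** $k\ge10\Delta^*/\tau$, all $u_i^0>0$, and $\sum u_i^0\le k/9$.

By A2 an optimal vector of Lagrange multipliers exists. We fix any such vector $u^*$.

Put $g_0(x)=\Delta(y,x)$ and $g_i(x)=kf_i(x)+\Delta(y,x)$. Put $w=u/k$ and $w_0=1-\sum_{i\ge1}w_i$. The MIDF [Pol97] is

$$F(x,u)=-\sum_{i=0}^m w_i\ln g_i(x)$$

on $\Omega_k(y)=\{x: g_i(x)>0,\ i=0,\dots,m\}$, and $+\infty$ elsewhere. The MCM is

$$x^{s+1}\in\operatorname{Argmin}_xF(x,u^s),\qquad u_i^{s+1}=u_i^s\,g_0(x^{s+1})/g_i(x^{s+1}).$$

We use two lengths. The first needs no smoothness:

$$L=\sum_{s\ge1}\sqrt{\Gamma_s},\qquad \Gamma_s=F(x^{s+2},u^s)-F(x^{s+1},u^s).$$

Here $\Gamma_s$ is the Bregman distance of the current MIDF between two consecutive minimizers. The second length needs one more assumption, which A1–A3 imply in linear programming.

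**A4.** All $f_i\in C^2$, and $F''_{xx}$ is positive definite on $\Omega_k(y)$ when $w_0,\dots,w_m>0$.

Interpolate $u^1,u^2,\dots$ linearly by $u(t)$, $t\ge1$, and let $x(t)$ minimize $F(\cdot,u(t))$. The Hessian length of the path is

$$L_H=\int_1^\infty\big(F''_{xx}(x(t),u(t))\,\dot x,\dot x\big)^{1/2}dt .$$

Vectors of multipliers have coordinates $1,\dots,m$, and operations on them are coordinatewise. The norm $|\cdot|$ is Euclidean. The letters $C,c$ denote positive absolute constants that may change from line to line.

Let $d(a,b)=a\ln(a/b)-a+b$ and $D(w',w)=\sum_{i\ge1}d(w_i',w_i)$. Recall that

$$\frac{(a-b)^2}{2\max(a,b)}\le d(a,b)\le\frac{(a-b)^2}{2\min(a,b)},\qquad D(w',w)\ge d\Big(\sum w_i',\sum w_i\Big).\tag{2.1}$$

Hence, if both sums are at most $1/9$, then

$$d(w_0',w_0)\le\tfrac18\min\{D(w',w),D(w,w')\}.\tag{2.2}$$

The start will enter our bounds only through $R=1+D(u^*/k,u^0/k)$.

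## 3. Dual Properties of the MCM

Assumptions A1–A3 are in force in Sections 3–5. Let $W_s=\sum_{i\ge1}w_i^s$.

**Proposition 1.** The MCM is well defined, $W_s\le1/9$ for all $s$, and

$$\sum_{i=0}^m w_i^s\,g_i(x)/g_i(x^{s+1})\le1\qquad\forall x\in\mathbb R^n.\tag{3.1}$$

*Proof.* Optimality of $u^*$ means that

$$\sum_{i=0}^m w_i^*g_i(x)=\Delta(y,x)+\sum u_i^*f_i(x)\le\Delta^*\qquad\forall x.\tag{3.2}$$

At $x=y$ this gives $\sum_{i\ge1}w_i^*\le1/10$. So on $\Omega_k(y)$ we have $0<g_0\le10\Delta^*/9$ and $f_i>-g_0/k$. By A1 and convexity, $\Omega_k(y)$ is bounded. It contains $x^*$, so the minimizer exists whenever $w^s>0$ and $W_s\le1/9$.

By concavity, $g_i(x^{s+1}+t(x-x^{s+1}))\ge(1-t)g_i(x^{s+1})+tg_i(x)$. Substituting this in $F$ and letting $t\downarrow0$ gives (3.1). At $x=y$, (3.1) gives $k\tau W_{s+1}\le g_0(x^{s+1})$, so $W_{s+1}\le1/9$. ∎

We work with the negative of the dual function,

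$$\Phi(w)=\sup_{x\in\Omega_k(y)}\sum_{i=0}^m w_i\ln g_i(x),$$

and use the notation

$$\Phi_s=\Phi(w^s),\quad E_s=\Phi_s-\Phi_{s+1},\quad \xi^s=\ln\frac{w^{s+1}}{w^s},\quad \kappa_s=D(w^s,w^{s+1}),\quad\delta_s=W_{s+1}-W_s .$$

Note that $(w^s,\xi^s)=\delta_s-\kappa_s$.

**Proposition 2.** For $w\ge0$ with $\sum_{i\ge1}w_i\le1/9$,

$$0\le\Phi(w)-\Phi_s+(w-w^s,\xi^s)\le D(w,w^s)+d(w_0,w_0^s).\tag{3.3}$$

Moreover,

$$\kappa_s\le\tfrac87E_s,\qquad \Gamma_s=E_s-(w^{s+1}-w^s,\xi^{s+1})\le2E_s,\qquad\sum_{s\ge1}sE_s\le2R.\tag{3.4}$$

*Proof.* The update formula gives $\sum_{i=0}^m w_i\ln g_i(x^{s+1})=\Phi_s-(w-w^s,\xi^s)$. This proves the left inequality in (3.3) and the formula for $\Gamma_s$. By Jensen's inequality and (3.1),

$$\sum_{i=0}^m w_i\ln\frac{w_i^s\,g_i(x)}{w_i\,g_i(x^{s+1})}\le0\qquad\forall x\in\Omega_k(y),$$

which proves the right inequality.

Take $w=w^{s+1}$ and put $\zeta_s=d(w_0^{s+1},w_0^s)$. Then (3.3) and (2.2) give $E_s\ge\kappa_s-\zeta_s\ge\frac78\kappa_s$, and so $\zeta_s\le E_s/7$. Applying (3.3) at step $s+1$ with $w=w^s$ gives $\Gamma_s\le\frac98\kappa_s\le 2E_s$.

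The left inequality in (3.3) can be written as

$$\Phi_s-\kappa_s-\Phi(w)\le(w,\xi^s)-\delta_s=D(w,w^s)-D(w,w^{s+1}).\tag{3.5}$$

Let $\Phi^*=\ln\Delta^*$. Testing with $x^*$ gives $\Phi_s\ge\Phi^*$, and (3.2) gives $\Phi(w^*)\le\Phi^*$. We sum (3.5) with $w=w^*$, using $\Phi_s-\kappa_s\ge\Phi_{s+1}-\zeta_s$ and $\zeta_0\le1$, and obtain

$$\sum_{s\ge1}(\Phi_s-\Phi^*)\le R+\tfrac17(\Phi_1-\Phi^*).$$

Therefore $\sum_{s\ge1} sE_s\le\sum_{s\ge1}(\Phi_s-\Phi^*)\le2R$. ∎

We also need a sharper estimate in terms of the velocity $v^s=(w^{s+1}-w^s)/\sqrt{w^{s+1}}$.

**Proposition 3.** For every $s$,

$$E_s\ge|v^{s+1}|^2-\tfrac3{32}|v^s-v^{s+1}|^2-2|v^{s+1}|^4+\kappa_s-\kappa_{s+1}.\tag{3.6}$$

If $E_s+E_{s+1}\le1$, then $|v^{s+1}|^2\le C(E_s+E_{s+1})$.

*Proof.* Put

$$Y=\sum\frac{(w_i^{s+1})^2}{w_i^{s+2}}-W_s=\delta_s-\delta_{s+1}+|v^{s+1}|^2 .$$

Inequality (3.1) at $x=x^{s+2}$ reads $(1+Y)g_0(x^{s+2})\le g_0(x^{s+1})$. Since $\Phi_s=\ln g_0(x^{s+1})+\kappa_s-\delta_s$, we get

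$$E_s+\kappa_{s+1}-\kappa_s\ge\ln(1+Y)-\delta_s+\delta_{s+1}=|v^{s+1}|^2-d(1,1+Y).\tag{3.7}$$

As $Y\ge-1/9$, (2.1) gives $d(1,1+Y)\le\frac9{16}Y^2$. Next,

$$\delta_s-\delta_{s+1}=\big(\sqrt{w^{s+1}},v^s-v^{s+1}\big)-\big(\sqrt{w^{s+2}}-\sqrt{w^{s+1}},v^{s+1}\big),$$

and the last inner product lies in $[0,|v^{s+1}|^2]$. So $|Y|\le\frac13|v^s-v^{s+1}|+|v^{s+1}|^2$, whence $Y^2\le\frac16|v^s-v^{s+1}|^2+3|v^{s+1}|^4$. This proves (3.6).

With $a=\delta_s-\delta_{s+1}$ and $b=E_s+\kappa_{s+1}$, (3.7) gives $|v^{s+1}|^2\le e^{a+b}-1-a$. By (2.1) and (3.4), both $a^2$ and $b$ are at most $C(E_s+E_{s+1})$. The last statement follows. ∎

## 4. Returns of the Lagrange Multipliers

Fix an integer $T\ge2$ and $0<\varepsilon\le1/10$, and consider the block $T\le s<2T$. Put

$$Q=\Phi_{T-1}-\Phi_{2T}+T^{-2},\qquad\rho=Q/T,\qquad\eta=m^{-2}T^{-6}.$$

In this section we assume $Q\le\varepsilon$. An index $s$ of the block is *calm* if $E_{s-1}+E_s\le\rho/\varepsilon$. At most $2\varepsilon T$ indices are not calm.

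Coordinate $i$ is labeled *small* at time $s$ if $w_i^s\le\eta$. Otherwise its label is $\lfloor\varepsilon^{-1}\ln(1/w_i^s)\rfloor$. The list of labels is the *type* of $s$. The number of types is at most

$$P=\lfloor2+6\varepsilon^{-1}\ln(mT)\rfloor^m .$$

A *return* is a pair $a<b$ of calm indices of the same type. Its *drift* $p=p(a,b)$ is zero on the small coordinates, and on the others

$$p_i=\frac{w_i^b-w_i^a}{(b-a)\sqrt{\bar w_i}},\qquad\bar w_i=\max(w_i^a,w_i^b).$$

For an absolute constant $C_1$ we put

$$A(a,b)=(1+C_1\varepsilon)(\Phi_a-\Phi_b)+C_1\rho/\varepsilon,\qquad X(a,b)=A(a,b)-(b-a)|p|^2 .$$

Thus $X$ is, up to small corrections, the part of the dual progress that the drift does not account for.

**Proposition 4.** If $C_1$ is large enough, then every return has the following properties.

1) $X(a,b)\ge0$ and $\sum_{s=a}^{b-1}\Gamma_s\le C\sqrt{A(a,b)X(a,b)}$.

2) For every calm $r\ge b$ of the same type,

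$$\Phi_a-\Phi_r\le(r-a)|p|^2+C\varepsilon(\Phi_a-\Phi_r)+CA(a,b).\tag{4.1}$$

*Proof.* 1) Let $h=b-a$. Sums over $s$ run from $a$ to $b-1$ unless indicated otherwise.

For a coordinate that is small at $a$, put $z_i^s=0$. For any other coordinate, let $\Pi_i$ be the projection on the segment with ends $w_i^a,w_i^b$, and put

$$z_i^s=\big(\Pi_iw_i^{s+1}-\Pi_iw_i^s\big)/\sqrt{\bar w_i}.$$

Then $\sum z^s=hp$. Also $z_i^s$ lies between $0$ and $v_i^s$. This is clear if $w_i^{s+1}\le\bar w_i$. If $w_i^{s+1}>\bar w_i$, then either $z_i^s=0$, or $w_i^s<\bar w_i$ and we use that $(t-w_i^s)/\sqrt t$ increases in $t$. Therefore

$$Z:=\sum|v^s|^2-h|p|^2\ge\sum|v^s-z^s|^2+\sum|z^s-p|^2\ge\tfrac12\sum|v^s-p|^2 .\tag{4.2}$$

In particular, $\sum_{s=a}^{b-2}|v^s-v^{s+1}|^2\le8Z$.

By Proposition 3, $|v^s|^2\le C(E_{s-1}+E_s)\le C\varepsilon$ throughout the block. Since $a$ and $b$ are calm, each of $|v^a|^2$, $\kappa_{b-1}$ and $\Gamma_{b-1}$ is at most $C\rho/\varepsilon$. Summing (3.6) from $a$ to $b-2$, we obtain

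$$h|p|^2+\tfrac14Z\le(1+C\varepsilon)(\Phi_a-\Phi_b)+C\rho/\varepsilon .$$

So for large $C_1$,

$$X\ge\tfrac14Z+\varepsilon(\Phi_a-\Phi_b)+\rho/\varepsilon,\qquad\sum|v^s|^2\le CA.\tag{4.3}$$

Let $\hat v^s=\sqrt{w^s}\,\xi^s$. Since $v^s=2\sqrt{w^s}\sinh(\xi^s/2)$, the number $\hat v_i^s$ also lies between $0$ and $v_i^s$. We claim that

$$|\hat v_i^s-v_i^s|\le2|v_i^s-z_i^s|+C\varepsilon|v_i^s|.$$

This is clear if $|z_i^s|\le|v_i^s|/2$. Otherwise $z_i^s\ne0$, so $\max(w_i^s,w_i^{s+1})\ge e^{-\varepsilon}\bar w_i$, while $|v_i^s|<2|z_i^s|\le2\varepsilon\sqrt{\bar w_i}$. Then $|w_i^{s+1}-w_i^s|\le3\varepsilon\max(w_i^s,w_i^{s+1})$. Hence $|\xi_i^s|\le C\varepsilon$, and the claim follows.

By (4.2) and (4.3) we now have $\sum|\hat v^s-v^s|^2\le CX$. By (3.4),

$$\Gamma_s=E_s-(v^s,\hat v^{s+1})\le E_s-|v^{s+1}|^2+|v^{s+1}|\big(|v^s-v^{s+1}|+|\hat v^{s+1}-v^{s+1}|\big).$$

Summing from $a$ to $b-2$ and adding $\Gamma_{b-1}$, we get

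$$\sum\Gamma_s\le X+C\rho/\varepsilon+C\sqrt{AX}\le C\sqrt{AX},$$

because $\rho/\varepsilon\le X\le A$.

2) The case $r=b$ is trivial, so let $r>b$. Let $w$ be $w^r$ with its small coordinates replaced by zero. Since $\xi_i^r\le\ln(1/w_i^r)$, (3.3) and (2.2) give

$$\Phi(w)\le\Phi_r+Cm\sqrt\eta\le\Phi_r+C\rho .$$

Averaging (3.5) over $a\le s<b$, we obtain

$$\Phi_b-\Phi_r\le\frac1h\sum_i\Big[w_i\ln\frac{w_i^b}{w_i^a}-w_i^b+w_i^a\Big]+CA(a,b).$$

The small coordinates contribute at most $m\eta\le\rho$. For any other coordinate, the bracket equals $(w_i^b-w_i^a)(w_i^r-\omega_i)/\omega_i$ for some $\omega_i$ between $w_i^a$ and $w_i^b$. These four numbers differ by factors of at most $e^\varepsilon$, and $|w_i^r-\omega_i|\le|w_i^r-w_i^b|+|w_i^b-w_i^a|$. With $p'=p(b,r)$, and using $h|p|^2\le A(a,b)$, we get

$$\Phi_b-\Phi_r\le e^\varepsilon(r-b)|p||p'|+CA(a,b)\le\tfrac12(r-b)|p|^2+\tfrac12e^{2\varepsilon}(r-b)|p'|^2+CA(a,b).$$

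By part 1), $(r-b)|p'|^2\le A(b,r)$. Substituting the definition of $A(b,r)$ and moving $\frac12(\Phi_b-\Phi_r)$ to the left gives (4.1). ∎

Inequality (4.1) says that the squared drift bounds the average later progress, but only up to times of the same type. The following assertion shows that this suffices to make $X$ small on average. It is proved in the Appendix.

**Assertion 1.** Let items $\nu=1,\dots,N$ be painted in $P$ colors. Let them carry numbers $h_\nu>0$ and $e_\nu,A_\nu,U_\nu,B_\nu\ge0$ with $h_\nu e_\nu\le A_\nu$. Suppose that $\beta\ge0$ and that, for all $\nu\le\nu'$ of the same color,

$$\sum_{j=\nu}^{\nu'}A_j\le e_\nu\sum_{j=\nu}^{\nu'}(h_j+U_j)+\sum_{j=\nu}^{\nu'}B_j+\beta.\tag{4.4}$$

Let $h,A,U,B$ denote the totals. Then for every integer $l\ge1$,

$$\sum_\nu\sqrt{h_\nu(A_\nu-h_\nu e_\nu)}\le0.9^l\sqrt{hA}+10\sqrt{AU}+10\sqrt{h\big(B+(2P+1)^l\beta\big)} .$$

## 5. Basic Theorem

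The idea of the proof is as follows. By (3.4), a block contributes at most $C\sqrt{TQ}$ to the length. Over dyadic blocks the squares of these bounds are summable, but the bounds themselves need not be. When $T$ is much larger than the number of types, returns cover almost all of the block, and Section 4 gives a better estimate. This happens after about $m\ln m$ blocks.

**Theorem 1.** Let A1–A3 hold.

1) For every $N\ge1$ we have $\sum_{s=1}^N\sqrt{\Gamma_s}\le C\sqrt{R\ln(2N)}$.

2) We have

$$L\le C\sqrt{R\,m\ln(3mR)}.\tag{5.1}$$

If A4 holds, then $L_H$ satisfies the same bound.

3) If $u_i^0=k/(9m)$ for all $i$, then the right side of (5.1) is at most $C\sqrt m\,\ln(3m)$.

*Proof.* 1) Let $Q_j$ be the value of $Q$ for $T=2^j$, $j\ge1$. By (3.4) and the Cauchy–Schwarz inequality,

$$\sum_j2^jQ_j\le9R,\qquad\sum_{2^j\le s<2^{j+1}}\sqrt{E_s}\le\sqrt{2^jQ_j}.\tag{5.2}$$

Since $E_1\le2R$ and $\Gamma_s\le2E_s$, statement 1) follows by applying the Cauchy–Schwarz inequality over $j$.

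2) Let $l=\lceil5\ln(1/\varepsilon)\rceil$, so that $0.9^l\le\sqrt\varepsilon$. We first show that the conditions

$$Q\le\varepsilon,\qquad(2P+1)^l\le\varepsilon^2\sqrt T\tag{5.3}$$

imply

$$\sum_{T\le s<2T}\sqrt{\Gamma_s}\le C\varepsilon^{1/4}\sqrt{TQ}.\tag{5.4}$$

Call $\lfloor\sqrt T(\Phi_T-\Phi_s)/Q\rfloor$ the *level* of $s$. Take the first calm index $a$, and the last calm index $b$ with the same type and level. Record $(a,b)$ if $a<b$, and repeat from $b+1$.

No pair of type and level is used twice, so there are at most $2P\sqrt T\le\varepsilon^2T$ rounds. The recorded returns $(a_\nu,b_\nu)$ cover the steps $a_\nu\le s<b_\nu$. At most $3\varepsilon T$ steps remain uncovered, and they contribute at most $C\sqrt{\varepsilon TQ}$ to (5.4).

We apply Assertion 1 to the recorded returns, colored by type. Let the index $a_{\nu+1}$ after the last return be $2T$, and put

$$h_\nu=b_\nu-a_\nu,\quad e_\nu=|p(a_\nu,b_\nu)|^2,\quad A_\nu=A(a_\nu,b_\nu),\quad U_\nu=a_{\nu+1}-b_\nu,$$

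$$B_\nu=C\varepsilon(\Phi_{a_\nu}-\Phi_{a_{\nu+1}})+C\rho/\varepsilon,\qquad\beta=CQ/\sqrt T .$$

Each return stays on one level, and $\rho/\varepsilon\le Q/\sqrt T$. So $A_\nu\le CQ/\sqrt T$, and (4.1) with $r=b_{\nu'}$ gives (4.4). The totals satisfy

$$h\le T,\qquad A\le CQ,\qquad U\le3\varepsilon T,\qquad B\le C\varepsilon Q .$$

Writing $X_\nu=X(a_\nu,b_\nu)$, we conclude that $\sum\sqrt{h_\nu X_\nu}\le C\sqrt{\varepsilon TQ}$. By Proposition 4, the covered steps contribute at most

$$C\sum_\nu(h_\nu A_\nu)^{1/4}(h_\nu X_\nu)^{1/4}\le C\Big(\sum\sqrt{h_\nu A_\nu}\Big)^{1/2}\Big(\sum\sqrt{h_\nu X_\nu}\Big)^{1/2}\le C\varepsilon^{1/4}\sqrt{TQ}.$$

This proves (5.4).

Now let $j_0=Mm\ln(3mR)$ with $M\ge3$. For $T=2^j$ and $t=j/j_0\ge1$, take $\varepsilon=t^{-8}/10$. Then $l\le C(1+\ln t)$ and $\ln(2P+1)\le Cm\ln(j/\varepsilon)$, so

$$\ln\big(\varepsilon^{-2}(2P+1)^l\big)\le C(\ln M)\,m\ln(3mR)\,(1+\ln t)^2 .$$

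Also $Q_j\le9R\,2^{-j}$. Hence, for a large absolute constant $M$, conditions (5.3) hold for all $j\ge j_0$.

Combining (5.2) and (5.4), we have for every $j\ge1$

$$\sum_{2^j\le s<2^{j+1}}(E_s\Gamma_s)^{1/4}\le\Big(\sum\sqrt{E_s}\Big)^{1/2}\Big(\sum\sqrt{\Gamma_s}\Big)^{1/2}\le C\min(1,j_0/j)\sqrt{2^jQ_j}.$$

One more application of the Cauchy–Schwarz inequality gives

$$\sum_{s\ge1}(E_s\Gamma_s)^{1/4}\le C\sqrt{Rj_0}.\tag{5.5}$$

Since $\Gamma_s\le2E_s$, this proves (5.1).

Let A4 hold. Consider one segment $w(t)=w^s+t(w^{s+1}-w^s)$, $0\le t\le1$, and put $\phi(t)=\Phi(w(t))$. The minimizer is a $C^1$ function of $t$, and differentiating $F'_x=0$ gives

$$(F''_{xx}\dot x,\dot x)=\sum_{i=0}^m\dot w_i\frac{d}{dt}\ln g_i=\phi''(t).$$

By concavity of the $g_i$,

$$(F''_{xx}\dot x,\dot x)\ge\sum_{i=0}^m w_i\Big(\frac d{dt}\ln g_i\Big)^2.\tag{5.6}$$

Together these give $\phi''\le\sum_{i=0}^m\dot w_i^2/w_i(t)$. For $t\le1/2$ we have $w_i(t)\ge t\max(w_i^s,w_i^{s+1})$, so $\phi''\le CE_s/t$ by (2.1), (2.2) and (3.4).

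Also $\int_0^1t\phi''dt=\Gamma_s$ by (3.4). So for any $0<\lambda\le1/2$, this piece of the path has length at most $C\sqrt{\lambda E_s}+\sqrt{\Gamma_s/\lambda}$. If $\Gamma_s=0$, the length is zero. Otherwise $\lambda=\sqrt{\Gamma_s/(8E_s)}$ gives the bound $C(E_s\Gamma_s)^{1/4}$. Now (5.5) bounds $L_H$.

3) Since $\sum w_i^*\le1/10$, this start gives $R\le1+\frac19+\frac1{10}\ln m$. ∎

**Remark 1.** Let all $f_i\in C^2$ and $f_0''\succeq\mu I$ with $\mu>0$. Then $F''_{xx}\succeq(4\mu/5\Delta^*)I$ along the path. So its Euclidean length is at most $\sqrt{5\Delta^*/(4\mu)}\,L_H$, without strict complementarity or independence of the active gradients.

## 6. Example

We show that $m$ constraints can keep the minimizers oscillating through a number of dyadic blocks proportional to $m$.

**Theorem 2.** For every sufficiently large $m$ there is a problem in $\mathbb R^m$ with constraints $x_i\ge0$ and a convex analytic objective, and there are $y,k,u^0$ satisfying A1–A4 and $R\le2$, such that $L\ge c\sqrt m$ and $L_H\ge c\sqrt m$.

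*Proof.* We construct the multipliers first. For a finite family of positive sequences $z_i(s)$, put

$$\alpha_i(s)=1-\frac{z_i(s-1)}{z_i(s)},\qquad G(s,r)=\sum_i\alpha_i(s)\big(z_i(r)-z_i(s)\big).$$

We will find $O(\ln T)$ sequences, numbers $\pi_s$ and an absolute constant $S$ such that

$$G(s,r)\ge\pi_r-\pi_s,\qquad S\le r,s\le T.\tag{6.1}$$

The function $G$ is additive over families. Below, $h=|r-s|\ge1$.

1) *Slow families.* Fix integers $N\ge8$ and $H_0\ge2$. Let $\psi(t)=e^t$ for $t\le0$ and $\psi(t)=1+t$ for $t\ge0$. For each $H=H_0,2H_0,4H_0,\dots$ not exceeding $T$, let $\theta$ be the periodic function that rises from $\theta(0)=-H$ to $H$ with slope $1$ and returns with slope $-1/N$. The family of scale $H$ is

$$z_i(s)=\frac{256}H\,q_i(s)^2,\qquad q_i(s)=\psi(\theta(s+iH)),\qquad i=1,\dots,2N+2 .$$

At each step two members rise and $2N$ members fall. So the numbers $b_i=|q_i(r)-q_i(s)|$ satisfy $b_i\le C\min(h,H)$ and $\sum b_i\le C\min(h,NH)$.

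A falling member has $|\alpha_i(s)|\le CN^{-1}\min(1,1/q_i(s))$. Its term in $G$ is therefore at most $Cb_i(1+b_i)/(NH)$ in absolute value. Over all scales, the falling members contribute in absolute value at most

$$\sum_H\frac{C\min(h,NH)\min(h,H)}{NH}\le\frac{C\ln N}N\,h .$$

A rising member has $0<\alpha_i(s)\le2/q_i(s)$, so its term is at least $-Ch/H$. We fix $N$ and $H_0$ so large that the negative terms of all slow families add up to at least $-0.01h$.

If $r-s\ge2H_0$, take the scale with $2H\le h<4H$. At time $s$ one of its members is rising with $\theta\in(-H,0]$, so that $\alpha_i(s)=1-e^{-2}>1/2$. At time $r$ this member has $\theta\ge H/2$. Its term is at least $32H\ge8h$.

2) *The fast family.* Take the periodic sequence that doubles from $2^{-B}$ up to $1$, then goes to $3/2$, and then decreases geometrically to $2^{-B}$ in $B^3$ steps. The fast family consists of all its shifts.

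The total variation of this family in one step is at most $3$, so its falling members contribute $O(h/B^2)$. The rising members have values $1,\frac12,\frac14,\dots$ with $\alpha=\frac12$, and the value $\frac32$ with $\alpha=\frac13$. Their contribution is at least $-\frac23$ for $r=s-1$, at least $-\frac{13}{12}$ for $r=s-2$, and always at least $-\frac32$. For fixed $r-s>0$ it tends to $\frac34h$ as $B\to\infty$.

We can therefore fix $B$ so that this family has $G\ge0.74h$ for $0<r-s<2H_0$, and $G\ge-0.67h$ in all other cases.

3) *Close pairs.* Assign the scale $H=0$ to the fast family. Each family has $|\alpha_i|\le1$, total variation at most $C$ in one step, and total mass at most $C(1+H)$.

Multiply the family of scale $H$ by $\chi(s)=(s+H)^{-2}$, and put $\vartheta=\chi(s-1)/\chi(s)$. The new value of $G$ for this family is

$$\chi(r)G-(\vartheta-1)\chi(r)\sum(1-\alpha_i(s))(z_i(r)-z_i(s))+(\chi(r)-\chi(s))\sum\big(z_i(s)-\vartheta z_i(s-1)\big).$$

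Let $h\le\min(r,s)/100$. Then the last two terms are $O(hr^{-2}/(s+H))$. Their sum over the families is $O(hr^{-2}s^{-1/2})$, which is at most $0.01hr^{-2}$ in absolute value when $S$ is large.

We always have $\chi(r)\le r^{-2}$, and $\chi(r)\ge r^{-2}/4$ for the family that supplies the term $8h$. So all the families together give

$$r^2G(s,r)\ge0.72h\quad(r>s),\qquad r^2G(s,r)\ge-0.69h\quad(r<s).$$

This is (6.1) with $\pi_s=-0.7/s$.

4) *Distant pairs.* Let $h>\sigma/100$, where $\sigma=\min(r,s)$. The multiplied sequences have $|\alpha_i|\le2$, and their total mass at time $s$ is at most $C/s$. So (6.1) fails by at most $C/\sigma$.

For each $t=1,2,4,\dots$ not exceeding $4T$, add the sequence $z(s)=B'(1+\min(s,t)/t)$, and add $\alpha(j)(z(j)-z(j-1))$ to each increment $\pi_j-\pi_{j-1}$. Here $\alpha(j)=1/(j+t)$ for $j\le t$, and $\alpha(j)=0$ afterwards. Since $\alpha$ is nonincreasing, the quantity $G(s,r)-\pi_r+\pi_s$ gains

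$$\sum_{\sigma<j\le\sigma+h}|\alpha(s)-\alpha(j)|\,(z(j)-z(j-1))\ge0 .$$

For a distant pair and $2\sigma\le t<4\sigma$, at least $c\sigma$ of these terms exceed $cB'/\sigma^2$. So a large absolute constant $B'$ gives (6.1) for all pairs.

5) *The problem.* Take $T$ with $\ln T\ge cm$ such that at most $m$ sequences are used, and complete their number to $m$ by sequences equal to $1$. Multiply all the sequences and all $\pi_s$ by $\lambda/m$, where $\lambda$ is a small absolute constant. Denote the resulting vectors by $w(s)$, and let $\alpha$ and $G$ now refer to them. Inequality (6.1) is preserved, and $\sum_iw_i(s)\le C\lambda$. Put

$$\delta(s)=(w(s),\alpha(s)),\qquad\gamma_s=e^{\delta(s)-\pi_s},\qquad x(s)=-\gamma_s\alpha(s),\qquad\ell_r(x)=\frac{(w(r),x)-\gamma_r}{1+\delta(r)} .$$

First let $f_0=\max_{S\le r\le T}\ell_r$, $f_i(x)=x_i$ and $k=1$. Take $y=(\tau,\dots,\tau)$, with $\tau>0$ chosen so that $f_0(y)=0$. By (6.1),

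$$\gamma_r/\gamma_s\ge1+\delta(r)-\delta(s)-G(s,r),$$

which says that $\ell_r(x(s))\le-\gamma_s=\ell_s(x(s))$. Hence $g_0(x(s))=\gamma_s$ and $g_i(x(s))=\gamma_sw_i(s-1)/w_i(s)$.

Replacing $f_0$ by $\ell_s$ in $F(\cdot,w(s-1))$ gives a strictly convex minorant that touches it at $x(s)$. The gradient of the minorant there is $\gamma_s^{-1}[(1+\delta(s))\nabla\ell_s-w(s)]=0$. So $x(s)$ is the unique minimizer, and the MCM started at $u^0=w(S-1)$ produces $w(S),\dots,w(T)$.

Now replace $f_0$ by $\epsilon\ln\sum_r\exp(\ell_r/\epsilon)$, adjusting $\tau$ to keep $f_0(y)=0$. As $\epsilon\to0$, this function converges uniformly to the maximum. By uniqueness of the minimizers, these finitely many iterates converge to the previous ones. We fix a small $\epsilon$.

All gradients of $f_0$ are convex combinations of the positive vectors $\nabla\ell_r$. So $X^*=\{0\}$, $u^*=\nabla f_0(0)$ and $\Delta^*\le C\lambda\tau$. Thus A1–A3 hold for small $\lambda$, and A4 holds because $g_i-g_0=x_i$.

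Also $u_i^*\le2\max_rw_i(r)$. For a slow member of scale $H$ this gives $u_i^*\le C\lambda/(mH)$ and $\ln(u_i^*/u_i^0)\le CH$. For every other coordinate, $u_i^*/u_i^0\le C$. Hence $D(u^*,u^0)\le C\lambda\le1$.

6) *The length.* Let $S<s<T$, and let $i$ be the fast member whose original values at $s-1,s,s+1$ are $\frac12,1,\frac32$. Its multipliers at times $s-1$ and $s$ are at least $c/(ms^2)$. Between the minimizers at times $s$ and $s+1$, the ratio $g_i/g_0$ changes by a factor of at least $5/4$.

By (5.6), the corresponding piece of the path has Hessian length at least $c/(s\sqrt m)$.

Let $t_j$ be the factor by which $g_j$ changes between the same two minimizers. By (3.1), the corresponding Bregman distance satisfies

$$\Gamma=-\sum_{j=0}^m w_j\ln t_j\ge\sum_{j=0}^m w_j(t_j-1-\ln t_j).$$

The terms $j=0$ and $j=i$ give $\Gamma\ge c/(ms^2)$. Summing over $s$, both lengths are at least $c\ln(T/S)/\sqrt m\ge c\sqrt m$. ∎

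## 7. Concluding Remarks

The Lagrange multipliers change the geometry of the method of centers on degenerate problems as well. Under A1–A4 and $R\le2$, the worst length of the whole path of modified centers lies between $c\sqrt m$ and $C\sqrt{m\ln m}$ for large $m$. Several questions remain.

First, the bounds differ by $\sqrt{\ln m}$, which comes from counting the types. Our example also uses unequal initial multipliers, so it does not settle the case of the equal start.

Second, the example has a nonlinear objective. The bound may be smaller in linear programming.

Third, the MIDF loses self-concordance as multipliers tend to zero, and its metric can degenerate. Therefore Theorem 1 does not by itself bound the number of Newton steps, nor does it imply convergence of $x^s$ in general. It would be interesting to find a Newton MCM whose work is governed by $L_H$.

## Appendix

*Proof of Assertion 1.* For a run $J$ of consecutive items, let $h(J),A(J),U(J),B(J)$ be the sums over $J$, and put

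$$\mu(J)=\min_{\nu\in J}e_\nu,\qquad X(J)=A(J)-\mu(J)h(J),\qquad V(J)=\sqrt{h(J)X(J)} .$$

By the Cauchy–Schwarz inequality, the sum to be estimated is at most $\sum V(J)$ for any partition into runs. We show that every run $J$ can be split into at most $2P+1$ runs $J'$ with

$$\sum V(J')\le0.9\,V(J)+\sqrt{A(J)U(J)}+\sqrt{h(J)(B(J)+P\beta)} .\tag{A.1}$$

We omit the argument $J$ and may assume $X>0$. Let $\mu'=\mu+X/(2h)$, so that $\mu'h\le A$. Select the run from the first item with $e_\nu\le\mu'$ to the last item of the same color in $J$, and repeat to the right of it. At most $P$ runs are selected. At most $P+1$ runs remain, and all their items have $e_\nu>\mu'$.

Let $I$ be the union of the selected runs. Write $h(I)=\varphi h$ and $Y=A(I)-\mu h(I)$. By (4.4),

$$Y\le\varphi X/2+\Lambda,\qquad\Lambda=\mu'U+B+P\beta .$$

The numbers $X(J')$ add up to at most $Y$ over the selected runs. Over the other runs they add up to at most $(1+\varphi)X/2-Y$. With $t=\min(Y/X,\varphi/2)$, the Cauchy–Schwarz inequality gives

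$$\sum V(J')\le\sqrt{hX}\Big[\sqrt{\varphi t}+\sqrt{(1-\varphi)\big(\tfrac{1+\varphi}2-t\big)}\Big]+\sqrt{h\Lambda}.$$

The bracket increases in $t$ up to $t=\varphi(1+\varphi)/2\ge\varphi/2$. So it is at most

$$\frac{\varphi+\sqrt{1-\varphi}}{\sqrt2}\le\frac5{4\sqrt2}<0.9 .$$

This proves (A.1).

Starting from the run of all items, we split all current runs $l$ times. In terms of the totals, the error terms of each round add up to at most $\sqrt{AU}+\sqrt{h(B+(2P+1)^l\beta)}$. Since $\sum_{j\ge0}0.9^j=10$, the assertion follows. ∎
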